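\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bS}{\bm{S}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\vc}{\bm{c}}
\newcommand{\tX}{\underline{\bm{X}}}
\newcommand{\hX}{\widehat{\underline{\bm{X}}}}
\newcommand{\hS}{\widehat{\bm{S}}}
\newcommand{\hC}{\widehat{\bm{C}}}
\newcommand{\hc}{\widehat{\bm{c}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}

\title{Radio Map Disaggregation via Rank Counting:\\
A Short Identifiability Proof}
\author{Claude}
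\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radio map records received power over space and frequency. Zhang, Fu, Wang,
Zhao and Hong modeled it as a sum of multilinear rank-$(L,L,1)$ terms, one per
emitter. Their main theorem asserts that two families of sampled slabs
determine every term. Its proof applies a Kruskal-type uniqueness theorem to
one family and then carries the permutation, scaling and basis ambiguities over
to the other. This work gives a proof that needs neither step. We treat the two
families as one set of locations, separate the emitters there by a rank count,
and fill in the other locations by the skeleton formula. Only textbook facts
are used, and the threshold of $2L$ slabs drops to $L+1$. The original
statement omits two counting conditions that its proof uses. We show that they
are necessary and sufficient, so the theorem is proved in every case in which
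it is true. The same argument handles systematically placed static sensors.
\end{abstract}

\begin{IEEEkeywords}
block-term decomposition, identifiability, radio map, skeleton decomposition,
slab sampling, spectrum cartography
\end{IEEEkeywords}

\section{Introduction}

Sharing the radio spectrum requires knowing which emitter occupies which band,
and where. \textit{Spectrum cartography} seeks this information from
measurements at a small number of locations. Since sensors can rarely be placed
at random, guarantees for regular sampling patterns are of particular interest.

Zhang \textit{et al.}\ \cite{zhang} obtained such guarantees from the
\textit{block-term decomposition} in multilinear rank-$(L,L,1)$ terms (the
{\sf LL1} model) \cite{dl08}. Their main result \cite[Theorem~3]{zhang}
concerns two moving sensors, and \cite[Theorems~4 and~5]{zhang} concern static
ones. The proofs follow a plan used earlier for the canonical polyadic
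decomposition (CPD) \cite{kanatsoulis}: decompose a fully observed subtensor,
and then reconcile its ambiguities with the remaining data. The first stage
quotes a uniqueness theorem of De~Lathauwer \cite[Theorem~4.4]{dl08}, which
rests on Kruskal's permutation lemma \cite{kruskal}. The second stage tracks an
unknown $L\times L$ change of basis for each emitter. Coupled {\sf LL1} models
have since been analyzed for hyperspectral imaging \cite{ding}, and the theorem
of \cite{zhang} was recently carried over to ocean acoustics by the same
argument \cite{sun}. We know of no other proof of it.

\smallskip\noindent
{\bf Contributions.}
We give a short, self-contained proof of \cite[Theorem~3]{zhang}. The idea is
to merge the data of the two sensors \textit{before} separating the emitters.
The merged data do not form a subtensor, but their frequency slices still span
a vector space, and this is all that separation needs. Nothing is then left to
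reconcile. The proof works under weaker size conditions than those of
\cite{zhang}. It also shows that the printed statement fails when the second
sensor collects too few samples, and determines exactly when. The two
static-sensor theorems follow from the same lemma, the second after a similar
correction.

The tools are known. De~Lathauwer \cite[Theorem~2.4]{dl11} expressed uniqueness
of a fully observed {\sf LL1} tensor through the ranks of linear combinations
of its matrix factors, extending a criterion of Jiang and Sidiropoulos
\cite{jiang} for the CPD. Our Lemma~\ref{lem:sep} adapts that idea. Bounding
such ranks by Sylvester's inequality is standard in proofs of Kruskal-type
theorems. S{\o}rensen and De~Lathauwer \cite{sorensen} extended algebraic
uniqueness conditions to tensors with missing fibers, assuming that every
observed fiber is complete. The threshold $L+1$ is known for fully observed
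tensors \cite[Theorem~1.9]{domanov}. The skeleton formula is classical (see
\cite{goreinov}), and entry-by-entry matrix completion from minors appears in
\cite{kiraly}. What is new here is the way these tools are combined, together
with the exact sampling conditions. No tensor uniqueness result is assumed.

\smallskip\noindent
{\bf Notation.}
Symbols are as in \cite{zhang}. We write $[K]=\{1,\ldots,K\}$, use MATLAB
indexing for subarrays, and let $\bS\circ\vc$ be the tensor with entries
$\bS(i,j)\vc(k)$. An $m\times n$ \textit{rectangle} is a set $\cI\times\cJ$
with $|\cI|=m$ and $|\cJ|=n$; its indices need not be consecutive. The
restriction of a matrix $\Z$ to a set $\Omega$ of positions is
$\Z|_\Omega\in\bbR^{\Omega}$.

\section{Problem Statement}

The radio map of $R$ emitters on an $I\times J$ grid with $K$ bands is
\begin{equation}\label{eq:model}
\tX=\sum_{r=1}^R\bS_r\circ\vc_r,\qquad \bS_r=\A_r\B_r^\top,
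\end{equation}
where $\A_r\in\bbR^{I\times L}$, $\B_r\in\bbR^{J\times L}$ and
$\vc_r\in\bbR^K$. Here $\bS_r$ is the \textit{spatial loss field} (SLF) of
emitter $r$ and $\vc_r$ is its \textit{power spectral density} (PSD). Put
\begin{align*}
\A&=[\A_1,\ldots,\A_R], & \B&=[\B_1,\ldots,\B_R],\\
\bC&=[\vc_1,\ldots,\vc_R], &
\bS&=[\mathrm{vec}(\bS_1),\ldots,\mathrm{vec}(\bS_R)].
\end{align*}
Throughout, $(\A,\B,\bC)$ has an arbitrary absolutely continuous joint
distribution.

Sensor (or sensor group) $d\in[D]$ observes $\tX$ without noise on
$\cI^{(d)}\times\cJ^{(d)}\times\cK^{(d)}$. The coupled criterion of
\cite{zhang} is
\begin{equation}\label{eq:crit}
\minimize_{\{\hS_r,\hc_r\}}\ \sum_{d=1}^D
\big\|(\tX-\hX)(\cI^{(d)},\cJ^{(d)},\cK^{(d)})\big\|_F^2,
\end{equation}
where $\hX=\sum_{r=1}^R\hS_r\circ\hc_r$ and each
$\hS_r=\widehat{\A}_r\widehat{\B}_r^\top$ ranges over the $I\times J$ matrices
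of rank at most $L$. The ground truth has cost zero, so the minimizers are the
candidates with $\hX=\tX$ at all observed entries.

A \textit{relabeling} permutes the pairs $(\hS_r,\hc_r)$ and rescales them to
$(\lambda_r\hS_r,\lambda_r^{-1}\hc_r)$ with $\lambda_r\ne0$. It does not change
$\hX$. The emitters are \textit{identifiable} if every minimizer of
\eqref{eq:crit} equals $\{\bS_r,\vc_r\}_{r=1}^R$ after a relabeling.

\section{Preliminaries: Three Matrix Facts}

\subsection{Sylvester's Inequality}
If $\bm U$ and $\bm V$ both have $p$ columns, then
\begin{equation}\label{eq:syl}
\rank(\bm U\bm V^\top)\ge\rank\bm U+\rank\bm V-p.
\end{equation}

\subsection{The Skeleton Formula}
If $\rank\Z\le L$ and $\Z(\cP,\cQ)$ is an invertible $L\times L$ submatrix,
then for all $i,j$,
\begin{equation}\label{eq:skel}
\Z(i,j)=\Z(i,\cQ)\,\Z(\cP,\cQ)^{-1}\,\Z(\cP,j).
\end{equation}
Indeed, column $j$ is a combination of the columns in $\cQ$, and the rows in
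$\cP$ give the coefficients.

\subsection{Genericity}
The following holds with probability one:
\begin{equation}\label{eq:G}
\text{all submatrices of $\A$, $\B$, $\bC$, $\bS$ have full rank.}\tag{G}
\end{equation}
Each minor is a polynomial in $(\A,\B,\bC)$, and a nonzero polynomial vanishes
only on a null set. The minors of $\A$, $\B$ and $\bC$ are clearly nonzero
polynomials. A minor of $\bS$ takes the value $\pm1$ when the $\bS_r$ involved
are the rank-one matrices $\bm e_i\bm e_j^\top$ at the distinct locations
involved. This proves \eqref{eq:G}, which is our only use of randomness. Under
\eqref{eq:G}, every $L\times L$ submatrix $\A_r(\cP,:)\B_r(\cQ,:)^\top$ of
$\bS_r$ is invertible.

\section{Proposed Approach}

\subsection{Separating Emitters on a Set of Any Shape}

Call an $m\times n$ rectangle \textit{large} if
\begin{equation}\label{eq:large}
m>L,\qquad n>L,\qquad m+n>(R+1)L.
\end{equation}
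The size condition in \cite{zhang} is
\begin{equation}\label{eq:old}
\min(\lfloor m/L\rfloor,R)+\min(\lfloor n/L\rfloor,R)\ge R+2.
\end{equation}
It forces $m,n\ge2L$ and $m+n\ge(R+2)L$, and hence implies \eqref{eq:large}.

\begin{Lemma}\label{lem:sep}
Assume \eqref{eq:G}. Let $\Omega\subseteq[I]\times[J]$ contain a large
rectangle, and let $\cK\subseteq[K]$ have at least $R$ elements. If a candidate
satisfies $\hX=\tX$ on $\Omega\times\cK$, then, after a relabeling,
$\hS_r|_\Omega=\bS_r|_\Omega$ for all $r$ and $\hC(\cK,:)=\bC(\cK,:)$.
\end{Lemma}

Appendix~\ref{app:sep} gives the proof. The point is that the rank of a mixture
is tested on the rectangle alone, while the conclusion holds on all of
$\Omega$.

\subsection{The Moving Sensor Case: Sampling a Cross}

Let one sensor observe $\tX(\cS_1,:,\cS_3)$ and another observe
$\tX(:,\cS_2,\cS_4)$, where $|\cS_1|=M$, $|\cS_2|=N$, and
\begin{equation}\label{eq:bands}
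\cS_3\cup\cS_4=[K],\qquad|\cS_3\cap\cS_4|\ge R.
\end{equation}
In this setting, \cite[Theorem~3]{zhang} asserts almost sure identifiability
under either of two conditions:
\begin{itemize}
\item[(1)] $M\ge2L$, $J\ge LR$, and \eqref{eq:old} holds for $(m,n)=(M,J)$;
\item[(2)] $N\ge2L$, $I\ge LR$, and \eqref{eq:old} holds for $(m,n)=(I,N)$.
\end{itemize}
Condition (1) makes $\cS_1\times[J]$ large, and condition (2) makes
$[I]\times\cS_2$ large. The next theorem therefore decides every instance of
that assertion.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:bands}. With probability one, the following hold.
\begin{itemize}
\item[(1)] If $\cS_1\times[J]$ is large, the emitters are identifiable if and
only if
\begin{subequations}\label{eq:count}
\begin{align}
N\ge L\quad&\text{or}\quad M=I,\qquad\text{and}\label{eq:rows}\\
IN\ge R\quad&\text{or}\quad\cS_3=[K].\label{eq:freq}
\end{align}
\end{subequations}
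\item[(2)] If $[I]\times\cS_2$ is large, the same is true with $(I,M,\cS_3)$
and $(J,N,\cS_4)$ interchanged in \eqref{eq:count}.
\end{itemize}
\end{Theorem}

See Appendix~\ref{app:main} for the proof. In words, \eqref{eq:rows} asks that
each row of the grid be visited at $L$ or more locations, and \eqref{eq:freq}
that each band be measured at $R$ or more locations.

\begin{Remark}
Conditions \eqref{eq:count} are absent from the statement in \cite{zhang}. The
proof there uses $N\ge L$ when it takes the $L\times N$ matrix
$\B_r(\cS_2,:)^\top$ to have full row rank. It uses $IN\ge R$ when it cancels
an $IN\times R$ matrix in its last step. Neither condition follows from the
printed hypotheses. For example,
\[
(L,R,I,J,K,M,N)=(2,2,5,4,2,4,1)
\]
with $\cS_3=\cS_4=[2]$ satisfies those hypotheses and violates only
\eqref{eq:rows}. Likewise, $(1,4,3,4,5,2,1)$ with $\cS_3=[4]$ and $\cS_4=[5]$
satisfies them and violates only \eqref{eq:freq}. In such cases the data do not
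even determine $\tX$.
\end{Remark}

\begin{Remark}
The proof in \cite{zhang} could be shortened with known results, by replacing
its appeal to \cite{dl08} with the rank criterion of \cite{dl11}. Proving and
verifying that criterion takes the same work as Lemma~\ref{lem:sep}, but
identifies the SLFs only on the first sensor's rows. Three further steps would
remain: compare ranges to obtain basis changes $\bm F_r$ between the true and
estimated $\B_r$; transfer the permutation and scaling to the second sensor
through an auxiliary subtensor; and solve for $\widehat{\A}_r$ so that the
$\bm F_r$ cancel. Here one application of \eqref{eq:skel} replaces all three,
and the estimated factors $\widehat{\A}_r,\widehat{\B}_r$ never enter the
proof.
\end{Remark}

\begin{Remark}
The first simulation in \cite{zhang} has $I=J=101$, $R=2$, $L=4$, $M=5$ and
$N=6$, with all $64$ bands observed. Since $M,N<2L$, these dimensions fall
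outside \cite[Theorem~3]{zhang}. They satisfy the conditions of
Theorem~\ref{thm:main}.
\end{Remark}

\subsection{The Static Sensor Case: Sampling a Chain}

Now consider $D$ sensor groups. Call $\cI^{(d)}\times\cJ^{(d)}$ the rectangle
of group $d$.

\begin{Theorem}\label{thm:static}
Let the sets $\cI^{(d)}$, $\cJ^{(d)}$, $\cK^{(d)}$ cover $[I]$, $[J]$, $[K]$,
respectively, with $|\cI^{(d)}|,|\cJ^{(d)}|\ge L$ and $|\cK^{(d)}|\ge R$ for
all $d$. Let the groups be numbered so that consecutive ones share at least $L$
row indices or at least $L$ column indices. Suppose that either
\begin{itemize}
\item[(a)] every group has a large rectangle, and consecutive groups share at
least two bands; or
\item[(b)] some group has a large rectangle and observes all bands.
\end{itemize}
Then the emitters are identifiable with probability one.
\end{Theorem}

This is proved in Appendix~\ref{app:static}. Since \eqref{eq:old} implies
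\eqref{eq:large}, case (a) contains \cite[Theorem~4]{zhang} as printed.

\begin{Remark}
Case (b) gives \cite[Theorem~5]{zhang} with the added hypothesis that
$|\cK^{(d)}|\ge R$ for all $d$. The proof there uses this hypothesis, and it
cannot simply be dropped. Take $L=1$, $R=J=K=2$ and $I=3$, with two groups
observing $[2]\times[2]\times[2]$ and the single entry $(3,1,1)$. The printed
hypotheses hold, but the two entries of $\A(3,:)$ are subject to only one
linear equation. Under \eqref{eq:G}, different solutions give different slabs
$\tX(3,:,:)$.
\end{Remark}

\section{Conclusion}

Identifiability of the coupled {\sf LL1} model under slab sampling follows from
one rank count on the union of the sensor routes, the skeleton formula, and a
linear system for each band. This argument weakens the size conditions of
\cite{zhang}, gives the exact requirement on the second sensor, and extends to
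chains of static sensors. We do not claim that \eqref{eq:large} or the overlap
of $R$ bands is necessary, and we have not considered noise or random sampling.

\appendices

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Let $\cI\times\cJ\subseteq\Omega$ be a large $m\times n$ rectangle. Consider a
combination $\sum_ru_r\bS_r$ with exactly $w\ge1$ nonzero coefficients. On the
rectangle it equals $\bm U\bm V^\top$, where $\bm U$ and $\bm V$ collect the
blocks $u_r\A_r(\cI,:)$ and $\B_r(\cJ,:)$ with $u_r\ne0$. By \eqref{eq:syl} and
\eqref{eq:G}, its rank there is at least
\begin{multline}\label{eq:gap}
\min(m,wL)+\min(n,wL)-wL\\
=\min(m,\ n,\ wL,\ m+n-wL).
\end{multline}
By \eqref{eq:large} and $w\le R$, this number equals $L$ if $w=1$ and exceeds
$L$ if $w\ge2$.

In particular, the $\bS_r|_\Omega$ are linearly independent, so their span
$\mathcal V$ has dimension $R$. Since $\bC(\cK,:)$ has rank $R$, the slices
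\begin{equation}\label{eq:slices}
\sum_r\bC(k,r)\,\bS_r|_\Omega=\sum_r\hC(k,r)\,\hS_r|_\Omega,\quad k\in\cK,
\end{equation}
span $\mathcal V$. The span of the $R$ vectors $\hS_r|_\Omega$ thus contains
$\mathcal V$, so they form a basis of $\mathcal V$. Each has rank at most $L$
on the rectangle, so by \eqref{eq:gap} it is a nonzero multiple of a single
$\bS_s|_\Omega$. Being independent, they use each index $s$ once. Relabel so
that $\hS_r|_\Omega=\bS_r|_\Omega$. Comparing coefficients in
\eqref{eq:slices} then gives $\hC(\cK,:)=\bC(\cK,:)$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Assume \eqref{eq:G}. We prove part (1); transposing the grid gives part (2).

\textit{Sufficiency.} Take any minimizer of \eqref{eq:crit}. Apply
Lemma~\ref{lem:sep} with
\[
\Omega=(\cS_1\times[J])\cup([I]\times\cS_2),\qquad\cK=\cS_3\cap\cS_4.
\]
After a relabeling, $\hS_r=\bS_r$ on $\Omega$. If $M=I$, then $\Omega$ is the
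whole grid. Otherwise $N\ge L$, and we choose $L$-element sets
$\cP\subseteq\cS_1$ and $\cQ\subseteq\cS_2$. The matrix
$\hS_r(\cP,\cQ)=\bS_r(\cP,\cQ)$ is invertible, so \eqref{eq:skel} holds for
both $\hS_r$ and $\bS_r$. Its right-hand side uses only entries in $\Omega$.
Hence $\hS_r=\bS_r$ everywhere.

Consequently, $\sum_r(\hC(k,r)-\bC(k,r))\bS_r$ vanishes wherever band $k$ is
observed. There are at least $MJ\ge M+J-1\ge R$ such locations if $k\in\cS_3$,
and $IN\ge R$ otherwise. Any $R$ rows of $\bS$ are independent by
\eqref{eq:G}, so $\hC=\bC$.

\textit{Necessity.} Since relabelings preserve the tensor, it suffices to
change $\tX$ within the model without changing the data.

If \eqref{eq:rows} fails, choose $i\notin\cS_1$ and a nonzero $\bm v\in\bbR^L$
with $\B_1(\cS_2,:)\bm v=\bm0$. Adding $\bm v^\top$ to row $i$ of $\A_1$ adds
$(\bm e_i(\B_1\bm v)^\top)\circ\vc_1$ to $\tX$. Neither sensor sees this term.
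It is nonzero because $\rank\B_1=L$ and $\vc_1\ne\bm0$.

If \eqref{eq:freq} fails, choose $k\notin\cS_3$ and a nonzero $\bm u\in\bbR^R$
with $\sum_ru_r\bS_r(:,\cS_2)=\bm0$. Adding $\bm u^\top$ to row $k$ of $\bC$
adds $\sum_ru_r\bS_r$ to $\tX(:,:,k)$. Again neither sensor sees the change,
and it is nonzero by \eqref{eq:gap}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:static}}\label{app:static}

Assume \eqref{eq:G} and take any minimizer of \eqref{eq:crit}. We first show
that $\hC=\bC$ after a relabeling. In case (b) this is Lemma~\ref{lem:sep}. In
case (a) we match labels on two shared bands, as in \cite{kanatsoulis,zhang}.
By Lemma~\ref{lem:sep}, relabel so that $\hC=\bC$ on $\cK^{(1)}$. Suppose that
$\hC=\bC$ on $\cK^{(d)}$. The lemma for group $d+1$ shows that each $\hc_r$
equals some $\lambda\vc_s$ on $\cK^{(d+1)}$. Then $\vc_r=\lambda\vc_s$ on two
shared bands, and \eqref{eq:G} forces $s=r$ and $\lambda=1$. By induction,
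$\hC=\bC$.

Each $\bC(\cK^{(d)},:)$ has rank $R$, so the data of group $d$ now give
$\hS_r=\bS_r$ on its rectangle.

It remains to merge the rectangles. Suppose that $\hS_r=\bS_r$ on
$\cI\times\cJ$ and on $\cI'\times\cJ'$, where all four sets have at least $L$
elements and $\cI\cap\cI'$ contains an $L$-element set $\cP$. Take
$i\in\cI\cup\cI'$ and $j\in\cJ\cup\cJ'$. Choose an $L$-element set $\cQ$ in
$\cJ$ if $i\in\cI$, and in $\cJ'$ otherwise. Every entry on the right of
\eqref{eq:skel} lies in one of the two rectangles. Hence $\hS_r=\bS_r$ on
$(\cI\cup\cI')\times(\cJ\cup\cJ')$. Shared columns are handled by
transposition. Merging the groups one at a time, in order, gives $\hS_r=\bS_r$
on $[I]\times[J]$.
\hfill$\blacksquare$

\end{document}
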